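\documentclass[a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheoremstyle{namedassumption}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{.5em}{(\thmnote{#3})}
\theoremstyle{namedassumption}
\newtheorem*{namedass}{}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Z{\mathcal{Z}}
\def\calS{\mathcal{S}}
\def\d{\mathrm{d}}
\def\data{\pi_{\mathrm{data}}}
\def\Reg{\mathcal{R}}
\def\hub{\mathrm{hub}}
\def\Lag{\mathsf{L}}
\def\ind{\mathbf{1}}
\newcommand{\simiid}{\overset{\mathrm{iid}}{\sim}}
\DeclareMathOperator*{\argmin}{\arg\!\min}
\DeclareMathOperator*{\argmax}{\arg\!\max}

\title{The minimax rate of similarity search generalisation\\ in contrastive learning}
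\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding trained on $n$ positive pairs, each with $k$ negative samples, is usually deployed on a database whose size $m$ is far larger than $k$. We determine how the generalisation of the resulting similarity search depends on $n$, $k$ and $m$. Consider a class of at most $e^d$ embeddings, none of which is assumed to be correct, and let $N=n(k+1)$. For $m\geq\sqrt n$ and $2\log n\leq d\leq n$, we prove that the minimax regret in top-1 search accuracy is
\[
(d/n)^{(1+o(1))\min\{1/2,\;N/m\}}.
\]
The exponent $1/2$ therefore persists until the database is twice as large as the whole training set, and the regret tends to zero if and only if $d=o(n)$ and $m=o(N\log(n/d))$. Any method which returns a member of the class, including InfoNCE minimisation, has constant worst-case regret once $m$ is of order $N/d$. The optimal learner extrapolates from the training samples to the larger database, and removes ``hubs'' from the search index. The key step is to show that the error which hubs cause in the extrapolation is covered by the accuracy gained from removing them.
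\end{abstract}

\section{Introduction}

The InfoNCE loss \citep{oord2018} trains an embedding to pick out a positive sample from among $k$ negative samples. When a model trained in this way, such as CLIP \citep{radford2021}, is used for similarity search, it faces a harder version of the same task. It must pick out the right item from among $m$ unseen ones, and $m$ may exceed $k$ by orders of magnitude. \citet{whiteley2026} proposed studying contrastive learning from this point of view, under the name \emph{similarity search generalisation}, and analysed the case $m=k$.

The present work asks how large $m$ can be. Given $n$ training tuples with $k$ negative samples each, on which databases can we search almost as accurately as the best embedding in our model class? We answer in the minimax sense, for the probability that the search returns the right item. If the class has at most $e^d$ members and $N=n(k+1)$ is the total number of positive and negative samples, the answer is governed by
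\begin{equation}\label{eq:eps}
\epsilon\coloneqq\left(\frac dn\right)^{\frac12\wedge\frac Nm},\qquad b\coloneqq\log\frac1\epsilon .
\end{equation}
Theorem \ref{thm:main} states that the minimax regret is $\epsilon^{1+o(1)}$ as $\epsilon\to0$, and is bounded away from zero when $\epsilon$ is. For $m\leq2N$ the size of the database has no effect on the exponent. Beyond that point the exponent is proportional to $k+1$, which makes precise one way in which more negative samples help.

\subsection{Generalisation analysis of contrastive learning}

Most existing bounds compare the empirical contrastive risk with a population counterpart. The bounds of \citet{saunshi2019} grow polynomially with $k$, and \citet{lei2023} reduced this to logarithmic growth. For embeddings which are Lipschitz in a parameter, \citet{whiteley2026} obtained a bound which stabilises as $k$ grows. He also showed that the population risk is within $O(1/k)$ of a cross-entropy between learned and idealised softmax searches over $k$ unseen points. \citet{lin2025} treated negative samples shared within a batch. \citet{li2026} bounded the distance to the $k=\infty$ risk, and related the excess risk to an AUC criterion, which corresponds to search with $m=1$.

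The results of \citet{whiteley2026}, \citet{lin2025} and \citet{li2026} which pass to $k=\infty$ have constants that grow polynomially with the range of the exponentiated scores, or with a bound on the density ratio of positive pairs. If that ratio is at most $B$, no search has accuracy above $B/(m+1)$. When search on a large database is feasible, such constants therefore conceal powers of $m$. To our knowledge, the optimal dependence on $m$ for a possibly misspecified class has not been determined before.

\subsection{Extrapolation and hubness}

\citet{zheng2018} observed that accuracy against $m$ random competitors is the $m$th moment of a distribution of ranks, and proposed methods for extrapolating it in $m$. If every query had its own independent negative samples, this would be a close relative of the unseen species problem \citep{good1956}. There, extrapolation by a logarithmic factor is possible \citep{orlitsky2016,valiant2016}, and the exact exponent, with a change of behaviour at the factor two, was found by \citet{polyanskiy2019}; see also \citet{polyanskiy2017}. The form of the exponent in \eqref{eq:eps} is the same as in that problem. We borrow from this literature the use of Bessel and Laguerre functions to control bias, and the use of bounded analytic functions to construct least favourable priors.

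Two difficulties are specific to our problem. First, to reach $m\gg k$, each query must be compared with the negative samples of all the others. A \emph{hub}, meaning an item which is ranked highly by many queries \citep{radovanovic2010}, then makes these comparisons strongly dependent. Hubs can be too rare to appear in training and still ruin the search. Secondly, we want to learn a good similarity function, and hardness of estimating accuracy does not imply hardness of learning when the learner may leave the class.

Correcting for hubs with a bank of stored queries is an established practical device \citep{smith2017,bogolin2022,chowdhury2024}, and our learner uses a version of it. Our results give it a statistical justification: it achieves a rate which no method confined to the original class can achieve. A related need to leave the class is known in adversarially robust learning \citep{montasser2019}.

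\subsection{Outline and contributions}

\begin{itemize}[leftmargin=*]
\item Section \ref{sec:setup} defines the training data, search accuracy and minimax regret.
\item Section \ref{sec:lower} contains lower bounds. Proposition \ref{prop:lower} shows that every learner has worst-case regret at least of order $\epsilon/(1+b)^3$. Proposition \ref{prop:proper} shows that the optimal regret of learners which return a member of the class is of order $1\wedge(\sqrt{d/n}+\sqrt{dm/N})$.
\item Section \ref{sec:upper} contains the upper bound. Its main tool, proposition \ref{prop:extrap}, is an exponential inequality for extrapolation from overlapping sets. It leads to a generalisation bound for search with hubs removed, proposition \ref{prop:gen}, and to regret $\epsilon^{1-o(1)}+1/m$, proposition \ref{prop:upper}. No assumption is made about temperature, margins, dimension or density ratios.
\item Section \ref{sec:discussion} combines these results in theorem \ref{thm:main} and discusses extensions and limitations. The proofs are collected in the appendices.
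\end{itemize}

\subsection{Notation}

The input space $\Z$ is a measurable space, and all sets and functions are measurable. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $\ind\{\cdot\}$ for an indicator. Logarithms are natural. The letters $c$, $C$, $n_\star$ and $b_\star$ denote positive absolute constants. Throughout, $m\geq1$ and $k\geq0$ are integers and $1\leq d\leq n$. The letter $d$ measures the size of the class and is unrelated to the embedding dimension.

\section{Contrastive learning and similarity search}\label{sec:setup}

\subsection{Preliminaries}

Let $P$ be the joint law of an anchor and its positive sample, $(Z^a,Z^+)\in\Z^2$, and let $\data$ be the law of $Z^+$. The following assumption is in force throughout.
\begin{namedass}[A]
The training tuples $(Z_i^a,Z_i^+,Z_{i1}^-,\ldots,Z_{ik}^-)$, $i=1,\ldots,n$, are i.i.d., with $(Z_i^a,Z_i^+)\sim P$ and, independently of this pair, $Z_{i1}^-,\ldots,Z_{ik}^-\simiid\data$.
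\end{namedass}
\noindent The positive and negative samples together form $N=n(k+1)$ independent draws from $\data$.

A \emph{similarity function} is a map $s:\Z^2\to[-\infty,\infty)$. An embedding $\phi$ from $\Z$ to a Euclidean unit sphere defines the cosine similarity $s_\phi(z,\xi)\coloneqq\langle\phi(z),\phi(\xi)\rangle$. Given a class $\Phi$ of embeddings and a temperature $\tau>0$, InfoNCE minimisation returns
\begin{equation}\label{eq:infonce}
\argmin_{\phi\in\Phi}\sum_{i=1}^n\log\Big(1+\sum_{j=1}^ke^{[s_\phi(Z_i^a,Z_{ij}^-)-s_\phi(Z_i^a,Z_i^+)]/\tau}\Big).
\end{equation}

At search time, a fresh pair $(Z^a,Z^+)\sim P$ is drawn. The query is $Z^a$, and the database consists of $Z^+$ and $m$ independent \emph{distractors} $\xi_1,\ldots,\xi_m\simiid\data$. Define the \emph{blocking set} of a pair by
\[
B_s(z,z^+)\coloneqq\{\xi\in\Z:s(z,\xi)\geq s(z,z^+)\}.
\]
The search succeeds if no distractor lies in this set. Its \emph{accuracy} is
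\begin{equation}\label{eq:acc}
A_m(s)\coloneqq\Pr\Big(s(Z^a,Z^+)>\max_{j\leq m}s(Z^a,\xi_j)\Big)=\E\Big[\big(1-\data(B_s(Z^a,Z^+))\big)^m\Big].
\end{equation}

A \emph{learner} is a possibly randomised map from the training tuples to a similarity function $\widehat s$. It may depend on $\Phi$ and $m$. The minimax regret is
\[
\Reg(n,k,m,d)\coloneqq\sup_{\Z,\,\Phi:\,|\Phi|\leq e^d}\;\inf_{\widehat s}\;\sup_P\;\Big\{\max_{\phi\in\Phi}A_m(s_\phi)-\E[A_m(\widehat s)]\Big\}.
\]
A learner is \emph{proper} if it always returns $s_\phi$ for some $\phi\in\Phi$, as \eqref{eq:infonce} does. Restricting the infimum to proper learners defines $\Reg^{\mathrm{prop}}(n,k,m,d)$.

\subsection{Discussion of the setup}

\begin{itemize}[leftmargin=*]
\item Assumption (A) says that the item sought is distributed like any other item in the database, as in \citep{oord2018,lin2025}. Queries may have a different law, and may belong to a different modality. \citet{whiteley2026} allows the law of the positive samples to differ from $\data$, and we return to this in section \ref{sec:discussion}.
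\item The class $\Phi$ need not contain, or approximate, the optimal similarity function for $P$.
\item The similarity function is fixed before the database is drawn, as it is for a pretrained model. Our lower bounds do not concern methods which retrain on the database itself.
\item A network whose weights are stored in $w$ bits defines a class with $d=w\log2$. Classes which are Lipschitz in a continuous parameter are considered in section \ref{sec:discussion}.
\end{itemize}

\section{Limits on similarity search generalisation}\label{sec:lower}

\subsection{Arbitrary learners}

\begin{prop}\label{prop:lower}
For any $n\geq n_\star$, $2\log n\leq d\leq n$, $k\geq0$ and $m\geq1$,
\[
\Reg(n,k,m,d)\geq c\left(\sqrt{\frac dn}\vee\frac{\epsilon}{(1+b)^3}\right).
\]
\end{prop}

In the construction, each query has a set of plausible answers whose $\data$-mass is unknown. All members of $\Phi$ rank this set first, but order it differently. One member's order is correlated with the right answer, and the sign of the correlation oscillates as a function of the unknown mass. The oscillations nearly cancel in every statistic of $N$ samples, but not in the accuracy against $m$ distractors.

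\subsection{Proper learners}

\begin{prop}\label{prop:proper}
For any $n\geq n_\star$, $2\log n\leq d\leq n$, $k\geq0$ and $m\geq1$,
\[
c\leq\frac{\Reg^{\mathrm{prop}}(n,k,m,d)}{1\wedge\big(\sqrt{d/n}+\sqrt{dm/N}\big)}\leq C.
\]
\end{prop}

The term $\sqrt{dm/N}$ is caused by hubs. A set of mass about $1/m$ which blocks every query changes the accuracy by a constant, and a proper learner has to find the embedding for which this set is lightest. The lower bound applies to \eqref{eq:infonce} at any temperature, and equally to variants which share or mine the negative samples.

\section{Generalisation analysis}\label{sec:upper}

Hubs cannot be both numerous and widely shared, so they are rarely the item sought, and it costs little to discard them. For a real-valued similarity function $s$ and $H\subset\Z$, let $s^H(z,\xi)$ equal $s(z,\xi)$ for $\xi\notin H$ and $-\infty$ for $\xi\in H$. Searching with $s^H$ means leaving the items of $H$ out of the index. Our learner returns a similarity function of this form.

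\subsection{Extrapolation from overlapping sets}\label{sec:extrap}

Suppose we have a Poisson number of draws from $\data$, with mean $\mu=m/\lambda$. The number $K$ of them in a blocking set $B$ is Poisson with mean $V=\mu\data(B)$, and the success probability in \eqref{eq:acc} is close to $e^{-\lambda V}$. The Good--Toulmin estimator $(1-\lambda)^K$ is unbiased for $e^{-\lambda V}$, but is unbounded when $\lambda>2$. It can be written as the mean of the Laguerre polynomial
\[
\Lag_K(t)\coloneqq\sum_{j=0}^K\binom Kj\frac{(-t)^j}{j!}
\]
over an exponential variable $t$ of mean $\lambda$, and truncating $t$ trades variance for bias. We split $\Z$ into $r$ layers, according to how many blocking sets share a point, and truncate more severely on layers with more sharing.

The parameters are $\lambda\geq2$, $b>0$, $\delta\in[e^{-b},1)$, an integer $r\geq1$, and $D_1\geq\cdots\geq D_r\geq1$. Define
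\begin{equation}\label{eq:kappa}
\Lambda\coloneqq2(2+b)^r,\qquad\kappa_l\coloneqq4r\Lambda^2\delta D_l,\qquad a_l\coloneqq\log(\delta^{-\lambda}/D_l).
\end{equation}
Let $t_1,\ldots,t_r$ be independent exponential variables with mean $\lambda$. Starting from $S_0=0$, put $\widetilde t_l\coloneqq t_l\ind\{S_{l-1}+t_l\leq a_l\}$ and $S_l\coloneqq S_{l-1}+\widetilde t_l$. Our estimator is the deterministic function
\begin{equation}\label{eq:h}
h(K_1,\ldots,K_r)\coloneqq\E_t\Big[\prod_{l=1}^r\Lag_{K_l}(\widetilde t_l)\Big],
\end{equation}
where $\E_t$ integrates out $t_1,\ldots,t_r$.

\begin{prop}\label{prop:extrap}
Assume $\kappa_1\leq1$, and consider a Poisson process on $\Z$ with finite intensity. Let $E_1,\ldots,E_r$ be disjoint sets, and let $B_1,\ldots,B_q$ be sets such that each point of $E_l$ lies in at most $D_l$ of them. Let $K_{il}$ be the number of points of the process in $B_i\cap E_l$, with mean $V_{il}$, and put
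\[
h_i\coloneqq h(K_{i1},\ldots,K_{ir}),\qquad\alpha_{il}\coloneqq\exp\Big(-\lambda\sum_{j>l}V_{ij}\Big),\qquad\Gamma_i\coloneqq\sum_{l=1}^r\kappa_l(\alpha_{il}-\alpha_{i,l-1}).
\]
Then
\[
|\E[h_i]-\alpha_{i0}|\leq\Gamma_i\quad\text{for all }i,\qquad\text{and}\qquad\E\Big[\exp\Big(\delta^{\lambda-1}\sum_{i=1}^q(h_i-\alpha_{i0}-2\Gamma_i)\Big)\Big]\leq1.
\]
\end{prop}

The form of the error term $\Gamma_i$ is what matters. The quantity $\alpha_{il}$ approximates the success probability of query $i$ after layers $1,\ldots,l$ have been removed from the index. Thus $\Gamma_i$ is the accuracy \emph{gained} by removing a random number of layers, at least $l$ of them with probability $\kappa_l$. The error need not be small, because the learner can recover it by removing hubs.

\subsection{A learner which removes hubs}

Let $\calS$ be any set of at most $e^d$ real-valued similarity functions, for example $\{s_\phi:\phi\in\Phi\}$. Let $b$ be as in \eqref{eq:eps} and suppose $b\geq b_\star$. Set
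\begin{gather*}
n_0=\Big\lfloor\frac n{6b}\Big\rfloor,\qquad N_0=\Big(1-\frac1b\Big)N,\qquad\mu=\frac m2\wedge N_0,\qquad G=n_0\wedge\Big\lfloor\frac{N_0}\mu\Big\rfloor,\qquad q=\Big\lfloor\frac{n_0}G\Big\rfloor,\\
\lambda=\frac m\mu,\qquad\delta=\Big(\frac d{Gq}\Big)^{1/\lambda},\qquad r=\Big\lceil\sqrt{b/\log b}\,\Big\rceil,\qquad L=\lceil3b\rceil.
\end{gather*}
Let $D_1>\cdots>D_{r+1}$ be the geometric sequence with $D_1=1/(12r\Lambda^2\delta)$ and $D_{r+1}=L$, so that $\kappa_l=D_l/(3D_1)$. Lemma \ref{lem:params} checks that these choices are admissible. Define probabilities $p_1,\ldots,p_r$ by $\sum_{j\geq l}p_j=D_l/D_1$.

The data are divided into $G$ groups; there is only one if $m>N$. Each group takes $3q$ tuples of its own. From these it obtains $q$ \emph{pilot points}, which are positive samples, $q$ \emph{reference pairs} and $q$ \emph{evaluation pairs}. It also receives a \emph{pool}: an independent $\mathrm{Poisson}(\mu)$ number of the positive and negative samples in the tuples which no group has taken. The pools are disjoint.

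For each $s\in\calS$, make the following definitions within each group.
\begin{itemize}[leftmargin=*]
\item A pair is \emph{admitted} if its blocking set contains fewer than $L$ pilot points. This discards pairs on which the search has almost no chance of success.
\item The \emph{hub score} of $\xi\in\Z$ is
\[
\hub(\xi)\coloneqq L+2\,\#\{\text{admitted reference pairs whose blocking set contains }\xi\}.
\]
Put $H_l\coloneqq\{\xi:\hub(\xi)\geq D_{l+1}\}$ for $0\leq l\leq r$, and $E_l\coloneqq H_l\setminus H_{l-1}$. Note that $H_r=\Z$.
\item Take the evaluation pairs $(Z_i^a,Z_i^+)$ in a fixed order. Let $B_i$ be the blocking set of pair $i$, and let $w_i$ be the indicator that it is admitted. Let $O_i$ be the set of $\xi$ which lie in the blocking sets of at least $\hub(\xi)$ admitted evaluation pairs preceding $i$. These are hubs which the reference pairs missed.
\item Let $K_{il}$ be the number of pool points in $(B_i\setminus O_i)\cap E_l$, and for $0\leq l\leq r$ put $h_{il}\coloneqq h(0,\ldots,0,K_{i,l+1},\ldots,K_{ir})$.
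\end{itemize}
With $i$ ranging over the evaluation pairs of all groups, and $H_l$ taken from the group of $i$, define
\begin{align}
\widehat A(s)&\coloneqq\frac1{Gq}\sum_i\sum_{l=1}^rp_l\Big[w_i\,\frac{2h_{i0}+h_{il}}3-\ind\{Z_i^+\in O_i\cup H_l\}\Big],\label{eq:Ahat}\\
\overline A(s)&\coloneqq\frac1{Gq}\sum_i\sum_{l=1}^rp_l\,A_m(s^{O_i\cup H_l}).\nonumber
\end{align}
The first quantity can be computed from the training data. The second is the mean accuracy of $s$ after a randomly chosen set of hubs has been removed. Testing each pair against a rule built from its predecessors is the idea of progressive validation \citep{blum1999}.

\begin{algorithm}
\caption{Extrapolated accuracy maximisation with hub removal\label{alg:main}}
\begin{algorithmic}
\STATE {\bf inputs}: training tuples; class $\calS$; database size $m$.
\STATE -- form the groups; if $b<b_\star$, or too few samples remain for the pools, return any member of $\calS$
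\STATE -- choose $\widetilde s\in\argmax_{s\in\calS}\widehat A(s)$
\STATE -- draw an evaluation pair $i$ uniformly, and $l\in\{1,\ldots,r\}$ with probabilities $p_l$
\STATE {\bf return} $\widehat s=\widetilde s^{\,O_i\cup H_l}$, where $O_i$ and $H_l$ are the sets associated with $\widetilde s$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalisation and regret bounds}

In the next proposition, a pool which runs short is understood to be completed with further independent draws from $\data$. This event is rare, and is accounted for in proposition \ref{prop:upper}.

\begin{prop}\label{prop:gen}
If $b\geq b_\star$, then for any $P$,
\begin{equation}\label{eq:gen1}
\E\Big[\max_{s\in\calS}\big(\widehat A(s)-\overline A(s)\big)\Big]\leq3\delta+\frac1m,
\end{equation}
and for every $s\in\calS$,
\begin{equation}\label{eq:gen2}
A_m(s)-\E[\widehat A(s)]\leq2\epsilon+36\,r^2\Lambda^2Le^{b/r}\delta.
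\end{equation}
\end{prop}

The statistic $\widehat A(s)$ need not be close to either $A_m(s)$ or $\overline A(s)$. Up to small errors it lies between them, and this is enough for learning.

\begin{prop}\label{prop:upper}
For any $k\geq0$, $m\geq1$, $1\leq d\leq n$ and $P$, the output of algorithm \ref{alg:main} satisfies
\[
\max_{s\in\calS}A_m(s)-\E[A_m(\widehat s)]\leq C\epsilon\,e^{C\sqrt{b\log(2+b)}}+\frac1m.
\]
\end{prop}

\section{Discussion}\label{sec:discussion}

\paragraph{The minimax rate.} If $m\geq\sqrt n$ then $1/m\leq\epsilon$, so propositions \ref{prop:lower} and \ref{prop:upper} give our main result.

\begin{thm}\label{thm:main}
Assume (A). Let $n\geq n_\star$, $2\log n\leq d\leq n$, $k\geq0$ and $m\geq\sqrt n$, and put
\[
b=\Big(\frac12\wedge\frac{n(k+1)}m\Big)\log\frac nd.
\]
Then
\[
\frac{c\,e^{-b}}{(1+b)^3}\;\leq\;\Reg(n,k,m,d)\;\leq\;C\,e^{-b+C\sqrt{b\log(2+b)}}.
\]
In particular, along any sequence of such parameters, $\Reg\to0$ if and only if $b\to\infty$, and in that case $\log(1/\Reg)=(1+o(1))\,b$.
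\end{thm}

To illustrate, fix a target regret $\rho\geq(d/n)^{1/3}$. As $\rho\to0$, the largest database on which it can be guaranteed has size
\[
(1+o(1))\,\frac{N\log(n/d)}{\log(1/\rho)}.
\]
For proper learners, proposition \ref{prop:proper} limits this size to $O(N\rho^2/d)$. In the case $k=0$ and $m=n$, where one learns from $n$ pairs and searches a database of the same size, proper learners have constant regret, whereas algorithm \ref{alg:main} has regret $(d/n)^{1/2-o(1)}$.

\paragraph{Softmax search and Lipschitz embeddings.} \citet{whiteley2026} considers the search which returns an item $\xi$ with probability proportional to $e^{s_\phi(z,\xi)/\tau}$. Attach an independent standard Gumbel mark $\gamma$ to every item, in training and in the database. Softmax search is then top-1 search with similarity $s_\phi(z,\xi)/\tau+\gamma$, and the marked data satisfy (A). Proposition \ref{prop:upper} therefore gives a randomised search which competes with the best softmax search in $\Phi$, at any temperature.

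Suppose now that $\Phi=\{\phi_\theta\}$, where $\theta$ ranges over a ball of radius $R$ in $\R^{d_\Theta}$ and $\|\phi_\theta(z)-\phi_{\theta'}(z)\|_2\leq C_\Phi\|\theta-\theta'\|_2$ for all $z$. Passing to a net of radius $\tau/(C_\Phi n)$ changes each logit by at most $2/n$, and hence the softmax accuracy by at most $4/n$. So the same bound holds for this infinite class with $d=1\vee d_\Theta\log(1+2RC_\Phi n/\tau)$. The temperature enters only through a logarithm.

\paragraph{The law of the positive samples.} Suppose that $k\geq1$ and that the law of $Z^+$ is merely bounded by $B\data$, where $\data$ is the law of the negative samples and distractors. Take the pilot points and pools from the negative samples alone, so that $N=nk$. The law of $Z^+$ then enters the proof of proposition \ref{prop:upper} only in \eqref{eq:cost}, and the proposition holds with its first term multiplied by $B$.

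\paragraph{Limitations.} The two bounds in theorem \ref{thm:main} differ by a factor $\epsilon^{-o(1)}$, and we have not determined the rate for $m<\sqrt n$ or for $d<2\log n$. Algorithm \ref{alg:main} maximises over the class by enumeration, and we make no claim about its computational cost. The embeddings used for proposition \ref{prop:lower} have very high dimension, and are not Bayes optimal; better rates may be possible in low dimension or for well-specified models. Finally, our results concern the probability of a correct answer, and not the excess InfoNCE risk.

\appendix

\section{Proofs and supporting results for section \ref{sec:lower}}

For $x>0$, define
\[
u(x)\coloneqq1-e^{-x/m},\qquad g_m(x)\coloneqq\int_0^1(1-2v)(1-u(x)v)^m\,\d v,\qquad g(x)\coloneqq\int_0^1(1-2v)e^{-xv}\,\d v.
\]
By convexity, $e^{-xv}\leq(1-u(x)v)^m\leq e^{-mu(x)v}$ for $v\in[0,1]$. Since $mu(x)\leq x$ and $1/u(x)\leq1+m/x$,
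\begin{equation}\label{eq:g}
|g_m(x)-g(x)|\leq\int_0^\infty\big(e^{-mu(x)v}-e^{-xv}\big)\d v=\frac1{mu(x)}-\frac1x\leq\frac1m.
\end{equation}

\begin{lem}\label{lem:reduction}
Let $\nu$ be a probability measure on $(0,\infty)$, let $\psi:(0,\infty)\to[-1,1]$, and let $T_\star\geq1$ be an integer. Let $X\sim\nu$ and, given $X$, let $K$ be Poisson with mean $(N+T_\star)X/m$. Put $\overline\psi(K)\coloneqq\E[\psi(X)|K]$ and $\chi\coloneqq\E[\overline\psi(K)^2]$. Then
\[
\Reg(n,k,m,d)\geq\E[\psi(X)g_m(X)]-\frac2{T_\star}-2e^{n\chi/6-d/2}.
\]
\end{lem}

\begin{proof}
\emph{The class.} Let $F=\lfloor e^d\rfloor$ and let $Q$ be a large integer. The space $\Z$ is the disjoint union of the queries $(j,\omega)\in\{1,\ldots,Q\}\times\{\pm1\}^F$ and the items $y\in([0,1]\cup\{\circ\})^Q$. Call coordinate $j$ of an item \emph{active} if $y_j\neq\circ$. For $\iota=1,\ldots,F$, define $\phi_\iota$ with values in $\R^{2Q+1}$ as follows, the first $2Q$ coordinates being indexed by $(j,\pm1)$. The query $(j,\omega)$ is sent to the basis vector with index $(j,\omega_\iota)$. Coordinate $(j,\pm1)$ of $\phi_\iota(y)$ is $(2\pm(1-2y_j))/(3\sqrt{2Q})$ if $y_j$ is active, and zero otherwise. Its last coordinate is chosen to make the norm one. Thus, for the query $(j,\omega)$, items active at $j$ are ranked first, with small $y_j$ preferred if $\omega_\iota=1$ and large $y_j$ preferred otherwise.

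\emph{The prior.} Draw $\iota$ uniformly and, independently, $x_1,\ldots,x_Q\simiid\nu$. Let $\pi_0$ be the law of an item with independent coordinates, where $y_j$ is active with probability $u(x_j)$ and is then uniform on $[0,1]$. Under $P$, the anchor $(j,\omega)$ is uniform. Its positive sample is a draw from $\pi_0$ in which coordinate $j$ is replaced by a \emph{planted value} $v\in[0,1]$ with density
\begin{equation}\label{eq:planted}
1+\omega_\iota\psi(x_j)(1-2v).
\end{equation}
Consider the experiment which draws the parameters, the training data, a test pair and $m$ distractors. The worst-case regret of a learner is at least the probability that $s_{\phi_\iota}$ succeeds in this experiment, minus the probability that $\widehat s$ does.

Averaging \eqref{eq:planted} over $\omega$ shows that $\data$ has density $Q^{-1}\sum_j\ind\{y_j\neq\circ\}/u(x_j)$ with respect to $\pi_0$. Under the prior and $\pi_0$, the summands are i.i.d. with mean one. By the law of large numbers in $L^1$, the expected total variation distance between $\data$ and $\pi_0$ tends to zero as $Q\to\infty$. We may therefore draw all negative samples and distractors from $\pi_0$. We may also draw the indices $j_0$ of the test anchor and $j_1,\ldots,j_n$ of the training anchors without replacement. These changes affect all probabilities by $o(1)$ as $Q\to\infty$, uniformly over learners. Since $\Reg$ is a supremum over classes, it suffices to analyse the modified experiment.

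In that experiment, $s_{\phi_\iota}$ succeeds with probability
\[
\E\int_0^1\big(1+\psi(X)(1-2v)\big)(1-u(X)v)^m\,\d v=A_0+\E[\psi(X)g_m(X)],
\]
where $A_0\coloneqq\E\int_0^1(1-u(X)v)^m\d v$. If $T$ is the number of distractors active at $j_0$, then $A_0=\E\int_0^1(1-v)^T\d v=\E[1/(T+1)]$.

\emph{Only a few distractors matter.} Write $\Pr_\iota$ for the law of the modified experiment given $\iota$, and $\Pr_0$ for its law when all planted values are uniform. Let $\mathcal E$ be the event that $T\leq T_\star$ and $\widehat s$ ranks the test positive strictly above the $T$ distractors active at $j_0$. Condition on the parameters, $\widehat s$, the test anchor and $T$. If the test planted value were uniform, these $T+1$ items would be i.i.d., and the positive would come first with probability at most $1/(T+1)$. Since \eqref{eq:planted} is at most $2$,
\begin{equation}\label{eq:E}
\Pr_0(\mathcal E)\leq A_0,\qquad\Pr_\iota(\widehat s\text{ succeeds})\leq\Pr_\iota(\mathcal E)+2/T_\star.
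\end{equation}

\emph{A second moment bound.} For $1\leq i\leq n$, the event $\mathcal E$ involves at most $N+T_\star$ unplanted entries in coordinate $j_i$: those of $N-1$ training items, the test positive, and the first $T_\star$ distractors active at $j_0$. Generate them as follows. Draw $K_i$ from the Poisson law with mean $(N+T_\star)x_{j_i}/m$, and throw $K_i$ balls uniformly into $N+T_\star$ boxes. Each nonempty box gives an active entry, with an independent uniform value. Given $x_{j_i}$, the boxes are nonempty independently with probability $u(x_{j_i})$, as required.

Let $\mathbf D$ consist of the anchors $(j_i,\omega_i)$ and planted values $v_i$ for $0\leq i\leq n$; the counts $K_1,\ldots,K_n$; the parameters $x_j$ and unplanted entries in all coordinates $j\notin\{j_1,\ldots,j_n\}$; and the auxiliary randomness of the boxes and the learner. Then $\mathcal E$ is determined by $\mathbf D$. Integrating out $x_{j_1},\ldots,x_{j_n}$, the law of $\mathbf D$ under $\Pr_\iota$ has density
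\[
W_\iota=\big(1+\omega_{0\iota}\psi(x_{j_0})(1-2v_0)\big)\prod_{i=1}^n\big(1+\omega_{i\iota}\overline\psi(K_i)(1-2v_i)\big)
\]
with respect to its law under $\Pr_0$. Under $\Pr_0$, and given everything in $\mathbf D$ except the signs, $W_1,\ldots,W_F$ are independent with mean one. Also $\E_0[W_\iota^2]\leq\frac43(1+\chi/3)^n$. Hence, using $F\geq e^d/2$,
\[
\frac1F\sum_\iota\Pr_\iota(\mathcal E)-\Pr_0(\mathcal E)\leq\E_0\Big|\frac1F\sum_\iota W_\iota-1\Big|\leq\Big(\frac{4e^{n\chi/3}}{3F}\Big)^{1/2}\leq2e^{n\chi/6-d/2}.
\]
Combining this with \eqref{eq:E} proves the lemma.
\end{proof}

\begin{lem}\label{lem:prior}
For any $\beta>0$ and $\lambda'\geq1$, there are a probability measure $\nu$ on $(0,\infty)$ and a function $\psi:(0,\infty)\to[-1,1]$ with the following property. If $X\sim\nu$ and, given $X$, $K$ is Poisson with mean $X/\lambda'$, then
\[
\E\big[\E[\psi(X)|K]^2\big]\leq3e^{-\beta\lambda'},\qquad\E[\psi(X)g(X)]\geq\frac{e^{-\beta}}{500(\beta+2)^3}.
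\]
\end{lem}

\begin{proof}
On the half-plane $\operatorname{Re}\zeta>0$, let
\[
\Psi(\zeta)\coloneqq\frac{\zeta^2e^{-\beta/\zeta}}{(1+\zeta)^3},\qquad\text{so that}\qquad\Psi'(\zeta)=e^{-\beta/\zeta}\Big[\frac\beta{(1+\zeta)^3}+\frac{\zeta(2-\zeta)}{(1+\zeta)^4}\Big].
\]
There we have $1\vee|\zeta|\leq|1+\zeta|$ and $|2-\zeta|\leq2|1+\zeta|$, so
\begin{equation}\label{eq:Psi}
|\Psi(\zeta)|\leq\frac{e^{-\beta\operatorname{Re}(1/\zeta)}}{|1+\zeta|},\qquad|\Psi'(\zeta)|\leq(\beta+2)\frac{e^{-\beta\operatorname{Re}(1/\zeta)}}{|1+\zeta|}.
\end{equation}
The Paley--Wiener theorem \citep[Thm.~19.2]{rudin1987} states that a holomorphic function on this half-plane, whose squared modulus has integral at most $2\pi M$ along every vertical line, is the Laplace transform of a function on $(0,\infty)$ with squared $L^2$ norm at most $M$. Apply it to $\Psi$ and $-\Psi'$. By uniqueness of Laplace transforms, $\Psi(\zeta)=\int_0^\infty e^{-\zeta x}f(x)\d x$ for a real function $f$ with $\int f^2\leq1/2$ and $\int x^2f^2\leq(\beta+2)^2/2$. The Cauchy--Schwarz inequality gives
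\[
\Big(\int_0^\infty|f|\Big)^2\leq\frac\pi2\int_0^\infty(1+x^2)f(x)^2\,\d x\leq(\beta+2)^2.
\]

Let $\sigma(\d x)\coloneqq-f(x)\d x/(2(\beta+2))$, a signed measure of total variation $\|\sigma\|\leq1/2$. Let $\nu_0$ be the law of $\lambda'Y(1-U)/U$, where $Y$ is standard exponential and $U$ is an independent uniform variable on $(0,1)$. If $X\sim\nu_0$, then $K$ is geometric given $U$, and
\[
\Pr(K=j)=\E[U(1-U)^j]=\frac1{(j+1)(j+2)}\geq\frac1{3(1+j^2)}.
\]
Take $\nu\coloneqq|\sigma|+(1-\|\sigma\|)\nu_0$ and $\psi\coloneqq\d\sigma/\d\nu$. Then $|\psi|\leq1$, and for $X\sim\nu$ we have $\Pr(K=j)\geq1/(6(1+j^2))$.

Put $f_j\coloneqq\int e^{-x/\lambda'}(x/\lambda')^jf(x)\d x/j!$. For $|z|<1$ we have $\sum_jf_jz^j=\Psi((1-z)/\lambda')$ and $\operatorname{Re}(1/(1-z))\geq1/2$. By \eqref{eq:Psi}, this power series and its derivative are bounded on the unit disc by $e^{-\beta\lambda'/2}$ and $(\beta+2)e^{-\beta\lambda'/2}$ respectively. Parseval's identity gives $\sum_j(1+j^2)f_j^2\leq2(\beta+2)^2e^{-\beta\lambda'}$. Therefore
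\[
\E\big[\E[\psi(X)|K]^2\big]=\sum_{j\geq0}\frac{f_j^2}{4(\beta+2)^2\,\Pr(K=j)}\leq3e^{-\beta\lambda'}.
\]

Finally, by Fubini's theorem and integration by parts,
\[
\E[\psi(X)g(X)]=-\frac1{2(\beta+2)}\int_0^1(1-2v)\Psi(v)\,\d v=\frac1{2(\beta+2)}\int_0^1v(1-v)\Psi'(v)\,\d v.
\]
The last integrand is nonnegative. On $[1-1/(\beta+2),1]$ we have $v\geq1/2$ and $\beta/v\leq\beta+1$, so $\Psi'(v)\geq\frac3{64}e^{-\beta-1}$. The integral of $v(1-v)$ over that interval is at least $1/(4(\beta+2)^2)$. The second claim follows since $3/(512e)\geq1/500$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:lower}]
Apply lemma \ref{lem:reduction} with $T_\star=\lceil n^{2/3}\rceil$. If $\chi\leq3d/(4n)$, then since $d\geq2\log n$,
\begin{equation}\label{eq:red}
\Reg\geq\E[\psi(X)g_m(X)]-2n^{-2/3}-2e^{-3d/8}\geq\E[\psi(X)g_m(X)]-4n^{-2/3}.
\end{equation}

First take $X=1$ and $\psi=\sqrt{3d/(4n)}$, so that $\chi=3d/(4n)$. With $u=u(1)$, we have $mu\geq1-1/e$ and $(1-uv)^{m-1}\geq1/e$. Integrating by parts,
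\[
g_m(1)=\int_0^1v(1-v)\,mu(1-uv)^{m-1}\d v\geq\frac{1-1/e}{6e}.
\]
So \eqref{eq:red} gives $\Reg\geq c\sqrt{d/n}$ for $n\geq n_\star$. If $m\leq2N$ then $\epsilon=\sqrt{d/n}$, and we are done.

If $m>2N$, use lemma \ref{lem:prior} with $\lambda'=m/(N+T_\star)\geq1$ and $\beta=\log(4n/d)/\lambda'$. Then $\chi\leq3d/(4n)$, and
\[
\beta=b+\frac{T_\star}m\log\frac nd+\frac{\log4}{\lambda'}\leq b+n^{-1/3}\log n+\log4\leq b+3.
\]
By \eqref{eq:g} and \eqref{eq:red},
\[
\Reg\geq\frac{e^{-3}\epsilon}{500(b+5)^3}-5n^{-2/3}.
\]
Since $\epsilon\geq n^{-1/2}$ and $b\leq\log n$, the second term is at most half of the first when $n\geq n_\star$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:proper}]
For the upper bound, let $n'=\lfloor(n/2)\wedge(N/(2m))\rfloor$. The claim is trivial if $n'=0$. Otherwise, give each of $n'$ training pairs its own $m$ distractors, taken from the other tuples. Return the embedding which succeeds most often in these $n'$ independent trials. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, its regret is at most $\sqrt{d/(2n')}$.

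For the lower bound, the term $\sqrt{d/n}$ is supplied by proposition \ref{prop:lower}. For the other term, let $D=\lfloor d\rfloor$, $a=\frac12(1\wedge\sqrt{mD/N})$ and $\theta\in\{\pm1\}^D$. The items are the points of the unit circle, together with $2D$ atoms $(l,\pm1)$. Let $\data$ give mass $(1\pm a\theta_l)/(4mD)$ to $(l,\pm1)$, and spread the remaining mass $1-1/(2m)$ uniformly on the circle. The anchor of a point $v$ of the circle is a separate copy of $v$. The anchor of every atom is one dummy point.

For $\vartheta\in\{\pm1\}^D$, define $\phi_\vartheta$ with values in $\R^4$ by sending the item $v$ to $(v,0,0)$, its anchor to $(\frac35v,\frac45,0)$, the atom $(l,\pm1)$ to $(0,0,\pm\vartheta_l,0)$, and the dummy point to $(0,0,0,1)$. The dummy query always fails, because all items tie. Any other query succeeds, almost surely, if and only if none of the atoms $(l,\vartheta_l)$ is a distractor. Hence
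\[
A_m(s_{\phi_\vartheta})=\Big(1-\frac1{2m}\Big)(1-p)^m,\qquad p=\sum_{l=1}^D\frac{1+a\theta_l\vartheta_l}{4mD}\leq\frac1{2m}.
\]
Since $m(1-p)^{m-1}\geq m/2$ in this range, the regret of $\phi_\vartheta$ is at least $a\,\#\{l:\vartheta_l=\theta_l\}/(8D)$.

The training data are a function of $N$ independent draws from $\data$. Changing one sign of $\theta$ changes their law by a Kullback--Leibler divergence of at most
\[
\frac{Na}{2mD}\log\frac{1+a}{1-a}\leq\frac{2Na^2}{mD}\leq\frac12,
\]
and so by at most $1/2$ in total variation, by Pinsker's inequality. For uniform $\theta$, any proper learner therefore has $\vartheta_l=\theta_l$ with probability at least $1/4$ for each $l$. Its worst-case regret is at least $a/32$.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:upper}}

\subsection{Supporting results and proof of proposition \ref{prop:extrap}}

We use two classical inequalities. The first is $|\Lag_K(t)|\leq e^{t/2}$ for all $t\geq0$ and $K\geq0$ \citep[eq.~7.21.3]{szego1975}. The second is due to \citet{finner1992}. Suppose $Y_1,\ldots,Y_q$ are nonnegative functions of finitely many independent random variables, and each of these variables enters at most $D$ of the functions, where $D\geq1$. Then
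\begin{equation}\label{eq:finner}
\E\Big[\prod_iY_i\Big]\leq\prod_i\E[Y_i^D]^{1/D}.
\end{equation}

\begin{lem}\label{lem:bessel}
Let $J(x)\coloneqq\sum_{j\geq0}(-x)^j/(j!)^2$. For $x\geq0$ we have $|J(x)|\leq1$ and $0\leq1-J(x)\leq2\wedge x$. If $K$ is Poisson with mean $V$ and $t\geq0$ is fixed, then $\E[\Lag_K(t)]=J(tV)$. If $t$ is exponential with mean $\lambda$, then $\E[J(tV)]=e^{-\lambda V}$.
\end{lem}

\begin{proof}
The inequalities follow from Bessel's integral $J(x)=\pi^{-1}\int_0^\pi\cos(2\sqrt x\sin\vartheta)\,\d\vartheta$ and $1-\cos y\leq y^2/2$. The identities follow by termwise integration of absolutely convergent series, using $\E\binom Kj=V^j/j!$ and $\E[t^j]=j!\lambda^j$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:extrap}]
Since $\delta D_1\leq1$, we have $0\leq a_1\leq\cdots\leq a_r\leq\lambda b$, and $S_l\leq a_l$ by induction. Put $\eta\coloneqq\delta^{\lambda-1}$ and $\rho_l\coloneqq e^{-a_l/\lambda}=\delta D_l^{1/\lambda}$. Using $\lambda\geq2$,
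\begin{equation}\label{eq:rho}
\eta D_le^{a_l}=1/\delta,\qquad e^{-a_l/2}\leq\rho_l\leq\delta\sqrt{D_l},\qquad\rho_1\geq\cdots\geq\rho_r.
\end{equation}
Also $\E_t[e^{\widetilde t_l/\lambda}|t_1,\ldots,t_{l-1}]\leq1+a_l/\lambda\leq1+b$, so that
\begin{equation}\label{eq:mgfS}
\E_t[e^{S_l/\lambda}]\leq(1+b)^l.
\end{equation}
In the first two steps we fix $i$ and drop it from the notation. Write $\gamma_l\coloneqq\alpha_l-\alpha_{l-1}=\alpha_l(1-e^{-\lambda V_l})$.

\emph{Step 1: bias.} For $0\leq l\leq r$, let
\[
R_l\coloneqq\E_t\Big[\prod_{j>l}J(\widetilde t_jV_j)\,\Big|\,t_1,\ldots,t_l\Big].
\]
Condition on $t_1,\ldots,t_{j-1}$, and put $y=a_j-S_{j-1}\in[0,\lambda b]$. By lemma \ref{lem:bessel}, the conditional mean of $J(\widetilde t_jV_j)-e^{-\lambda V_j}$ equals that of $\ind\{t_j>y\}(1-J(t_jV_j))$. This is nonnegative and, by the memoryless property, at most
\[
e^{-y/\lambda}\big(2\wedge(y+\lambda)V_j\big)\leq e^{-y/\lambda}(2+b)(1\wedge\lambda V_j)\leq2(2+b)\,\rho_je^{S_{j-1}/\lambda}(1-e^{-\lambda V_j}).
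\]
Insert this in the telescoping identity
\[
\prod_{j>l}J(\widetilde t_jV_j)-\alpha_l=\sum_{j>l}\Big[\prod_{l<j'<j}J(\widetilde t_{j'}V_{j'})\Big]\big(J(\widetilde t_jV_j)-e^{-\lambda V_j}\big)\,\alpha_j.
\]
Using $|J|\leq1$ and \eqref{eq:mgfS}, we obtain
\begin{equation}\label{eq:R}
\E_t|R_l-\alpha_l|\leq\Lambda\sum_{j>l}\rho_j\gamma_j.
\end{equation}
The counts $K_1,\ldots,K_r$ are independent, so $\E[h]=R_0$ by lemma \ref{lem:bessel}. Since $\Lambda\rho_j\leq\kappa_j$, the case $l=0$ of \eqref{eq:R} is the first claim of the proposition.

\emph{Step 2: revealing one layer.} Let $\mathcal F_l$ be generated by the Poisson process on $E_1\cup\cdots\cup E_l$, and let $X_l\coloneqq\E[h|\mathcal F_l]-\E[h|\mathcal F_{l-1}]$. We have $\E[h|\mathcal F_l]=\E_t[R_l\prod_{j\leq l}\Lag_{K_j}(\widetilde t_j)]$. Whatever the values of the counts, its modulus is at most $\E_t[e^{S_l/2}|R_l|]$. Now $e^{S_l/2}\leq e^{a_l/2}$, and also $e^{S_l/2}\leq e^{a_l/2}\rho_le^{S_l/\lambda}$ because $\lambda\geq2$. So by \eqref{eq:mgfS} and \eqref{eq:R},
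\[
\E_t[e^{S_l/2}|R_l|]\leq M_l\coloneqq\Lambda e^{a_l/2}\Big(\rho_l\alpha_l+\sum_{j>l}\rho_j\gamma_j\Big).
\]
The weights $\alpha_l,\gamma_{l+1},\ldots,\gamma_r$ sum to one. Hence $M_l\leq\Lambda e^{a_l/2}\rho_l$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:range}
\eta D_l|X_l|\leq2\eta D_lM_l\leq2\Lambda e^{-a_l/2}\rho_l/\delta\leq2\Lambda\delta D_l\leq1.
\end{equation}
Given $\mathcal F_{l-1}$, the variable $\E[h|\mathcal F_l]$ is a function of $K_l$ bounded by $M_l$. Comparing with its value at $K_l=0$, its variance is at most $4M_l^2\,\Pr(K_l\geq1)\leq4M_l^2(1-e^{-\lambda V_l})$. Jensen's inequality with the same weights bounds $M_l^2$ by $\Lambda^2e^{a_l}(\rho_l^2\alpha_l+\sum_{j>l}\rho_j^2\gamma_j)$. Therefore
\begin{equation}\label{eq:var}
\E[X_l^2|\mathcal F_{l-1}]\leq4\Lambda^2e^{a_l}\sum_{j\geq l}\rho_j^2\gamma_j\leq\frac{e^{a_l}\delta}r\,\Gamma.
\end{equation}

\emph{Step 3: summing over the sets.} Restore the index $i$. Given $\mathcal F_{l-1}$, the variables $X_{1l},\ldots,X_{ql}$ are functions of the independent counts in the cells into which $B_1,\ldots,B_q$ divide $E_l$. Each cell enters at most $D_l$ of them. Apply \eqref{eq:finner}, and then $e^x\leq1+x+x^2$ for $|x|\leq1$, which is permitted by \eqref{eq:range}. With \eqref{eq:var} and \eqref{eq:rho}, this gives
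\[
\E\big[e^{\eta\sum_iX_{il}}\big|\mathcal F_{l-1}\big]\leq\prod_i\E\big[e^{\eta D_lX_{il}}\big|\mathcal F_{l-1}\big]^{1/D_l}\leq\exp\Big(\eta^2D_l\sum_i\E[X_{il}^2|\mathcal F_{l-1}]\Big)\leq\exp\Big(\frac\eta r\sum_i\Gamma_i\Big).
\]
Iterating over $l=r,\ldots,1$ yields $\E[\exp(\eta\sum_i(h_i-\E[h_i]-\Gamma_i))]\leq1$. The second claim follows because $\E[h_i]\leq\alpha_{i0}+\Gamma_i$.
\end{proof}

\subsection{Other proofs for section \ref{sec:upper}}

\begin{lem}\label{lem:params}
If $b\geq b_\star$, then $\lambda\geq2$, $1\leq q\leq m$, $\epsilon\leq\delta\leq14\sqrt b\,\epsilon<1$ and $1<D_l/D_{l+1}\leq e^{b/r}$. The probability that too few samples remain for the pools is at most $4b^2\epsilon^2$.
\end{lem}

\begin{proof}
Let $\lambda_0=2\vee(m/N)$, so that $n/d=e^{\lambda_0b}\geq e^{2b}$. For large $b$ it follows that $n_0\geq n/(12b)\geq1$. Hence $G,q\geq1$ and $Gq\geq n_0/2\geq n/(24b)>d$. If $G=n_0$ then $q=1$. Otherwise $G\geq N_0/(2\mu)\geq N_0/m$, so $q\leq mn_0/N_0\leq m$.

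We have $\lambda=2\vee(m/N_0)\in[\lambda_0,\lambda_0/(1-1/b)]$. Therefore
\[
b\geq\log\frac1\delta\geq\Big(1-\frac1b\Big)\frac{\lambda_0b-\log(24b)}{\lambda_0}\geq b-1-\frac12\log(24b),
\]
which gives the bounds on $\delta$. Since $r\Lambda^2L=e^{O(\sqrt{b\log b})}$, for large $b$ we have $L<D_1\leq1/\delta\leq e^b$. This gives the bounds on $D_l/D_{l+1}=(D_1/L)^{1/r}$.

The groups take at most $n/(2b)$ tuples, which leaves at least $N_0+N/(2b)$ samples. The total pool size is Poisson with mean $G\mu\leq N_0$. By Chebyshev's inequality, it exceeds the supply with probability at most $4b^2/N\leq4b^2\epsilon^2$.
\end{proof}

\begin{lem}\label{lem:hubs}
Fix $s\in\calS$ and an evaluation pair $i$. Then
\[
\E\big[(1-w_i)(1-\data(B_i))^m\big]\leq2^{-L},\qquad\E[\data(H_l)]\leq\frac{3L}{D_{l+1}},\qquad\E[\data(O_i)]\leq(2/3)^L.
\]
\end{lem}

\begin{proof}
The first quantity is the probability that $B_i$ contains at least $L$ of the $q$ pilot points and none of $m$ further draws from $\data$. Given that it contains exactly $j\geq L$ of these $q+m$ exchangeable points, they are all pilot points with probability at most $(q/(q+m))^j\leq2^{-L}$.

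Let $\xi\sim\data$ be independent of the data. If a given reference pair is admitted and its blocking set contains $\xi$, then $\xi$ is one of at most $L$ points in that set, among the $q+1$ exchangeable points consisting of $\xi$ and the pilot points. This has probability at most $L/(q+1)$. Thus $\E[\hub(\xi)]\leq3L$, and Markov's inequality gives the second claim.

For the third, condition on $\xi$ and the pilot points. Let $p$ be the probability that a fresh pair is admitted and has $\xi$ in its blocking set. The numbers $Y$ of such reference pairs, and $Y'$ of such evaluation pairs preceding $i$, are independent and binomial, with $q$ and at most $q$ trials. Hence
\[
\Pr(Y'\geq L+2Y)\leq(2/3)^L\,\E[(3/2)^{Y'}]\,\E[(4/9)^Y]\leq(2/3)^Le^{qp(1/2-5/9)}\leq(2/3)^L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:gen}]
Let $\mathcal G$ be generated by the pilot points, reference pairs and evaluation pairs. The pools are independent Poisson processes with intensity $\mu\data$, independent of $\mathcal G$. Fix $s$, and define
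\[
\alpha_{il}\coloneqq\exp\big(-m\,\data(B_i\setminus(O_i\cup H_l))\big),\qquad\Gamma_i\coloneqq\sum_{l=1}^r\kappa_l(\alpha_{il}-\alpha_{i,l-1}).
\]
Since $\sum_{j\geq l}p_j=3\kappa_l$,
\begin{equation}\label{eq:gain}
\sum_{l=1}^rp_l\alpha_{il}=\alpha_{i0}+3\Gamma_i.
\end{equation}

\emph{Step 1: the pools.} By the definition of $O_i$, a point $\xi$ lies in $B_i\setminus O_i$ for at most $\hub(\xi)$ admitted evaluation pairs in a group. Moreover $\hub(\xi)<D_j$ on $E_j$. So, given $\mathcal G$ and for each $0\leq l\leq r$, proposition \ref{prop:extrap} applies to the sets $B_i\setminus(O_i\cup H_l)$ of the admitted pairs in a group. For these sets the estimator is $h_{il}$, its target is $\alpha_{il}$ because $\lambda\mu=m$, and the error term is at most $\Gamma_i$. Multiplying over the groups, and writing $\eta=\delta^{\lambda-1}$,
\[
w_i\E[h_{il}|\mathcal G]\geq w_i(\alpha_{il}-\Gamma_i),\qquad\E\Big[\exp\Big(\eta\sum_iw_i(h_{il}-\alpha_{il}-2\Gamma_i)\Big)\Big|\mathcal G\Big]\leq1.
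\]
Let $\overline h_i\coloneqq\frac23h_{i0}+\frac13\sum_lp_lh_{il}$. By \eqref{eq:gain}, the same convex combination of the $\alpha_{il}$ equals $\alpha_{i0}+\Gamma_i$. Convexity of the exponential therefore gives
\begin{equation}\label{eq:sandwich}
w_i\E[\overline h_i|\mathcal G]\geq w_i\alpha_{i0},\qquad\E\Big[\exp\Big(\eta\sum_iw_i\Big(\overline h_i-\sum_lp_l\alpha_{il}\Big)\Big)\Big]\leq1.
\end{equation}

\emph{Step 2: proof of \eqref{eq:gen1}.} Put
\[
U_i(s)\coloneqq\sum_{l=1}^rp_l\big[w_i\alpha_{il}-\ind\{Z_i^+\in O_i\cup H_l\}\big]\in[-1,1].
\]
The second inequality in \eqref{eq:sandwich} says that $\E[\exp(\eta(Gq\widehat A(s)-\sum_iU_i(s)))]\leq1$. Summing over $\calS$ and applying Jensen's inequality,
\begin{equation}\label{eq:max1}
\E\Big[\max_s\Big(\widehat A(s)-\frac1{Gq}\sum_iU_i(s)\Big)\Big]\leq\frac d{\eta Gq}=\delta.
\end{equation}

Order the evaluation pairs group by group. Let $\E_i$ denote expectation given all pilot points, all reference pairs, and the evaluation pairs preceding $i$. These determine $O_i$ and $H_l$, and pair $i$ is independent of them with law $P$. For $x\in[0,1]$ we have $1-x\geq e^{-x}(1-x^2)$, so
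\[
0\leq e^{-mx}-(1-x)^m\leq mx^2e^{-mx}\leq1/m.
\]
When $z^+\notin H$, the blocking set of $(z,z^+)$ under $s^H$ is $B_s(z,z^+)\setminus H$. It follows from \eqref{eq:acc} that
\[
\E_i[U_i(s)]\leq\sum_lp_lA_m(s^{O_i\cup H_l})+1/m.
\]
By Hoeffding's lemma, the martingale sum $\sum_i(U_i(s)-\E_i[U_i(s)])$ is sub-Gaussian with variance proxy $Gq$. The maximal inequality over $\calS$ gives
\[
\E\Big[\max_s\Big(\frac1{Gq}\sum_iU_i(s)-\overline A(s)\Big)\Big]\leq\sqrt{\frac{2d}{Gq}}+\frac1m\leq\sqrt2\,\delta+\frac1m.
\]
Adding \eqref{eq:max1} proves \eqref{eq:gen1}.

\emph{Step 3: proof of \eqref{eq:gen2}.} We have $\alpha_{i0}\geq(1-\data(B_i))^m$. So the first inequality in \eqref{eq:sandwich} and lemma \ref{lem:hubs} give $\E[w_i\overline h_i]\geq A_m(s)-2^{-L}$. The point $Z_i^+$ has law $\data$ and is independent of $O_i$ and $H_l$. Using $p_l\leq D_l/D_1$ and lemmas \ref{lem:params} and \ref{lem:hubs},
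\begin{equation}\label{eq:cost}
\sum_{l=1}^rp_l\,\Pr(Z_i^+\in O_i\cup H_l)\leq(2/3)^L+\sum_{l=1}^r\frac{3LD_l}{D_1D_{l+1}}\leq(2/3)^L+36\,r^2\Lambda^2Le^{b/r}\delta.
\end{equation}
Since $L\geq3b$, we have $2^{-L}+(2/3)^L\leq2\epsilon$. Substituting in \eqref{eq:Ahat} completes the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:upper}]
If $b<b_\star$, the bound exceeds one once $C\geq e^{b_\star}$. Otherwise, completing the pools as in proposition \ref{prop:gen} changes the expected accuracy by at most $4b^2\epsilon^2$, by lemma \ref{lem:params}. With the pools completed, for any $s\in\calS$,
\[
\E[A_m(\widehat s)]=\E[\overline A(\widetilde s)]\geq\E[\widehat A(\widetilde s)]-3\delta-\frac1m\geq\E[\widehat A(s)]-3\delta-\frac1m,
\]
by \eqref{eq:gen1} and the choice of $\widetilde s$. By \eqref{eq:gen2}, the regret is therefore at most
\[
4b^2\epsilon^2+2\epsilon+\big(3+36\,r^2\Lambda^2Le^{b/r}\big)\delta+\frac1m.
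\]
Finally, $\delta\leq14\sqrt b\,\epsilon$, and both $\log\Lambda$ and $b/r$ are $O(\sqrt{b\log b})$.
\end{proof}

\end{document}
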